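# Capacity of multivariate channels with multiplicative noise: when the Gaussian bound is exact, for full and sparse transfer matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the memoryless matrix channel $Y=(A+H)X+Z$ under an average power constraint. The noise $Z$ is white and Gaussian, $A$ is known at the receiver, and the zero mean matrix $H$ is known at neither end. Treating $HX$ as extra Gaussian noise, and optimising the input covariance with time sharing, gives a standard lower bound $\mathcal G$ to the capacity $\mathcal C$.

For circular Gaussian $H$ with arbitrary correlations we bound $\mathcal C-\mathcal G$ for every matrix size and every $A$. Let $v^2$ be the largest eigenvalue of the covariance of the entries of $H$. For $n\times n$ matrices, fixed power and bounded $E[H^\dagger H]$, the gap per dimension is $O(v\sqrt{\log(1/v)})$ as $v\to0$, and this order is sharp. If $E[HH^\dagger]$ is also bounded, the gap is $o(n)$ for all bounded $A$ if and only if the covariance eigenvalues satisfy a Lindeberg condition. The condition remains sufficient when $H$ has i.i.d. proper non-Gaussian mode amplitudes with a finite fourth moment.

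Finally, take $A=\alpha I$ and independent entries whose variances are symmetric, uniformly small and have constant row sums. The capacity formula found by Sengupta and Mitra for full matrices then holds for all $\alpha$ exactly when the variance pattern is locally dense. It holds for expanders and fails for flat band matrices.

## 1 Introduction

When part of a transfer matrix is unknown, the signal generates its own noise. The usual remedy is to treat this noise as if it were Gaussian and independent of the signal. This gives a lower bound to the capacity that is used throughout wireless and optical communication [2, 3, 4].

Sengupta and Mitra [1] found, by a saddle point calculation, a channel for which this bound is the exact answer. For the transfer matrix $\alpha I+H$, where $H$ has i.i.d. Gaussian entries of variance $\beta^2/n$, they obtained

$$\lim_{n\to\infty}\frac{\mathcal C}{n}=\log\Big(1+\frac{\alpha^2P}{1+\beta^2P}\Big).\tag{1}$$

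Their calculation uses the fact that the noise covariance depends on the input only through its length. For a general sparse or correlated $H$ it can depend on the whole input vector, and the transmitter can signal through it. We determine when the Gaussian bound nevertheless remains exact.

The channel is

$$Y=(A+H)X+Z,\qquad X\in\mathbb C^n,\quad Y\in\mathbb C^m,\quad E\|X\|^2\le nP,\tag{2}$$

with $Z\sim CN(0,I)$. The quantities $A,H,Z$ are independent and are drawn afresh at each use. The matrix $A$ may be constant, or random with finite second moments. The receiver observes $A$, and the transmitter knows only the distributions. Thus $\mathcal C=\sup I(X;Y|A)$, in nats.

We write the unknown part as a sum of orthogonal modes,

$$H=\sum_k\xi_kH_k,\qquad \mathrm{Tr}\,H_k^\dagger H_l=\gamma_k\delta_{kl},\tag{3}$$

where the $\xi_k$ are i.i.d. with zero mean and unit variance. The $\gamma_k$ are the nonzero eigenvalues of the $mn\times mn$ covariance matrix of the entries. Every zero mean circular Gaussian matrix has this form with $\xi_k\sim CN(0,1)$. We use the notation

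$$v^2=\max_k\gamma_k,\qquad \sigma^2\ge\|E[H^\dagger H]\|,\qquad \eta(Q)=E[HQH^\dagger]=\sum_kH_kQH_k^\dagger .\tag{4}$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

A Gaussian input of covariance $Q$ achieves at least [2, 3, 4]

$$R(Q)=E\log\det\big(I+\eta(Q)+AQA^\dagger\big)-\log\det\big(I+\eta(Q)\big).\tag{5}$$

Time sharing among finitely many covariances gives the *Gaussian bound*

$$\mathcal C\ge\mathcal G=\sup\Big\{\sum_\theta p_\theta R(Q_\theta):\ \sum_\theta p_\theta\mathrm{Tr}\,Q_\theta\le nP\Big\}.\tag{6}$$

Earlier converses address other questions. Yoo and Goldsmith [5] bound the gap for Gaussian inputs and i.i.d. estimation errors. Lapidoth and Moser [6] treat fixed matrix size and large power, where capacity grows as $\log\log P$ for regular fading. The high power limit of block fading is treated in [7, 8], and a single unknown mode in [9]. We know of no earlier converse that matches (6) for general correlations and arbitrary inputs.

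Section 2 bounds $\mathcal C-\mathcal G$ for Gaussian $H$ of any size. Section 3 gives the exact large-$n$ criterion for Gaussian $H$ with bounded second moments, and extends its sufficiency to other fading laws. Section 4 applies this to sparse matrices, and Section 5 shows that the error term is of the right order. The longer proofs are in the appendices.

## 2 Channel partly known at the receiver: arbitrary matrix size, correlated entries

Let $g(x)=(1+x)\log(1+x)-x\log x$. This function is non-negative, increasing and concave on $[0,\infty)$.

**Theorem 1.** *Let $H$ be circular Gaussian, with arbitrary correlations. For all $m,n,P$ and $A$,*

$$0\le\mathcal C-\mathcal G\le S+2\sqrt{SN},\qquad S=n\,g(v^2P),\quad N=m\log\Big(1+\frac{n\sigma^2P}{m}\Big).\tag{7}$$

For $m=n$ and fixed $P,\sigma$, this gives, uniformly in $n$ and $A$,

$$\frac{\mathcal C-\mathcal G}{n}=O\big(v\sqrt{\log(1/v)}\big)\qquad(v\to0).\tag{8}$$

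The estimate is useful when $v^2P$, the signal to noise ratio of the strongest single mode, is small. The total multiplicative noise need not be small. Some examples are listed below.

| Unknown part $H$ | $v^2$ |
|---|---|
| $E[H_{ik}H^*_{jl}]=C_{ij}D_{kl}/n$, as in [1] | $\Vert C\Vert\,\Vert D\Vert/n$ |
| Independent entries of variance $b_{ij}$, with any sparsity pattern | $\max b_{ij}$ |
| I.i.d. entries of variance $\beta^2/n$, held for $T$ symbols (one use of size $nT$) | $\beta^2T/n$ |
| $\Lambda n$ distinct cyclic delay–Doppler shifts, with independent gains of variance $\beta^2/(\Lambda n)$ | $\beta^2/\Lambda$ |

The same parameter $v$ controls the approach of a Gaussian matrix to its free limit in the work of Bandeira, Boedihardjo and van Handel [10]. We do not use their results.

Given $X$, the noise covariance is $I+\eta(XX^\dagger)$. The proof of Theorem 1 gives the receiver a short side message, after which this covariance hardly fluctuates. Such a message exists for every input distribution on a finite set.

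**Lemma 1.** *Let $X$ take finitely many values, with $E\|X\|^2\le nP$, and let $v,K>0$. There is a finitely valued $\Theta$ with $I(X;\Theta)\le Kn\,g(v^2P)$ and the following property. For each value $\theta$, with $Q=E[XX^\dagger|\theta]$, and for every hermitian $M$,*

$$K\,\mathrm{Var}(X^\dagger MX\,|\,\theta)\le v^{-2}\,\mathrm{Tr}(QM^2)+\mathrm{Tr}(QMQM).\tag{9}$$

The idea of suppressing correlations by conditioning on little information comes from the decompositions of Eldan [11] and of El Alaoui and Montanari [12], which control linear statistics. Lemma 1 controls all quadratic statistics at once, at a cost per dimension that is independent of $n$. Lemma 1 and Theorem 1 are proved in Appendix A.

## 3 Channel partly known at the receiver: large matrix size, exact criterion

We now take a sequence of channels with $m=n\to\infty$, keeping $P>0$ and $\sigma$ fixed. The relevant condition is that modes of non-negligible strength carry a negligible share of the fading:

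$$\frac1n\sum_{k:\,\gamma_k>\epsilon}\gamma_k\to0\qquad\text{for every }\epsilon>0.\tag{10}$$

This has the form of Lindeberg's condition. We call a sequence $A$ *bounded* if $\|E[A^\dagger A]\|$ is bounded.

**Theorem 2.** *Let $H$ be circular Gaussian, with $\|E[H^\dagger H]\|\le\sigma^2$ and $\|E[HH^\dagger]\|\le\sigma^2$. The following are equivalent.*

*(a) Condition (10) holds.*

*(b) $\mathcal C-\mathcal G=o(n)$ for every bounded sequence $A$.*

*(c) $\mathcal C=o(n)$ when $A=0$.*

So the Gaussian bound is exact for every bounded known part precisely when the unknown part alone carries a vanishing rate per dimension. For the block fading example in the table, this happens if and only if $T/n\to0$.

Sengupta and Mitra expected some of their large-$n$ results to survive for non-Gaussian entries. The next theorem proves such a statement for the partly known channel. Suppose the $\xi_k$ in (3) have a fixed law with

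$$E\xi=E\xi^2=0,\qquad E|\xi|^2=1,\qquad E|\xi|^4<\infty.\tag{11}$$

The law may be discrete.

**Theorem 3.** *Under (10), (11) and $\|E[H^\dagger H]\|\le\sigma^2$, we have $\mathcal C-\mathcal G=o(n)$ for every bounded sequence $A$.*

Since $\mathcal G$ depends only on the covariance of $H$, so does the capacity per dimension in this limit.

Theorem 3 is proved in Appendix B, and it contains (a)⇒(b). The implication (b)⇒(c) holds because $\mathcal G=0$ when $A=0$. Appendix C proves (c)⇒(a).

## 4 Calculating capacity: sparse matrices, uncorrelated entries

In general (6) is a non-convex optimisation over covariance matrices. It simplifies when $A=\alpha I$ and $H_{ij}=\sqrt{b_{ij}}\,\xi_{ij}$. Then $\eta(Q)$ is diagonal and depends only on $q_i=Q_{ii}$. By Hadamard's inequality a diagonal $Q$ is optimal, and

$$R(q)=\sum_i\log\Big(1+\frac{\alpha^2q_i}{1+(bq)_i}\Big).\tag{12}$$

If every row of $b$ sums to $\beta^2$, equal powers give the right side of (1). The remaining question is whether unequal powers do better.

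**Theorem 4.** *Fix $P,\beta>0$. Let the $\xi_{ij}$ be i.i.d. and satisfy (11). Let $b$ be symmetric, with all row sums equal to $\beta^2$ and $\max b_{ij}\to0$. Then (1) holds for every $\alpha>0$ if and only if*

$$\min_{U\subseteq\{1,\dots,n\}}\ \frac1n\Big[\sum_{i,j\in U}b_{ij}-\frac{\beta^2|U|^2}{n}\Big]\to0.\tag{13}$$

The proof is in Appendix D. Condition (13) says that no set of inputs has appreciably less internal crosstalk than a random set of the same size. In graph theory such patterns are called locally dense [13].

The condition holds whenever the least eigenvalue of $b$ is at least $-o(1)$. This covers full matrices, positive semidefinite profiles such as a triangular band, and regular expanders whose degree tends to infinity arbitrarily slowly, with normalised nontrivial eigenvalues tending to zero.

It fails for the flat cyclic band, with $b_{ij}=\beta^2/2d$ for $0<|i-j|\le d$ and $1\ll d\ll n$. Transmit in bursts of length $d/2$, separated by silences of length $d$. By (12), the rate per dimension tends to

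$$\frac13\log\Big(1+\frac{3\alpha^2P}{1+3\beta^2P/4}\Big).$$

For $\alpha^2P=10$ and $\beta^2P=100$ this is $0.111$, whereas (1) gives $0.094$. The Gaussian bound is still exact here, but equal powers are not optimal.

## 5 Channel unknown at both ends: size of the error term

We now show that (8) cannot be improved, even by removing the logarithm. Take $A=0$ and Gaussian $H$, so that $\mathcal G=0$. Write $\Sigma_x=I+\eta(xx^\dagger)$.

We use the Haussler–Opper bound [14]. If $X'$ is an independent copy of $X$, then

$$I(X;Y)\ge-E_X\log E_{X'}e^{-\mathcal B(X,X')},\qquad e^{-\mathcal B(x,x')}=\int\sqrt{p(y|x)p(y|x')}\,dy.\tag{14}$$

It follows from the Donsker–Varadhan inequality with test function $\frac12\log p(y|x)$, and then Jensen's inequality in $Y$.

Put $U=\Sigma_x+\Sigma_{x'}$ and $\Delta=U^{-1/2}(\Sigma_x-\Sigma_{x'})U^{-1/2}$. The Gaussian integral gives

$$\mathcal B=\log\det\frac U2-\frac12\log\det\Sigma_x-\frac12\log\det\Sigma_{x'}=-\frac12\log\det(I-\Delta^2)\ge\frac12\mathrm{Tr}\,\Delta^2.\tag{15}$$

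Let $W$ be a $d\times d$ Hadamard matrix, and give $H$ independent entries of variance $b_{ij}=(1+W_{ij})/d$. Then $v^2=2/d$, and we may take $\sigma^2=2$.

Choose $k$ disjoint groups of $\ell=\lfloor d/k\rfloor$ inputs. In each group, select one input uniformly and give it energy $dP/k$, as in a sparse superposition code [15]. With $q_j=|x_j|^2$, the matrix $\Sigma_x$ is diagonal with entries $1+P+(Wq)_i/d$, which lie in $[1,1+2P]$.

If $x$ and $x'$ differ in $j$ groups, (15) and the orthogonality of $W$ give

$$\mathcal B\ge\frac{\|q-q'\|^2}{8d(1+2P)^2}=\frac{j\,dP^2}{4k^2(1+2P)^2}.$$

Take $k=\big\lfloor\frac{P}{2(1+2P)}\sqrt{d/\log d}\big\rfloor$, so that $\mathcal B\ge j\log d$. Then $E_{X'}e^{-\mathcal B}\le(2/\ell)^k$, and (14) gives

$$\mathcal C\ge(1+o(1))\,\frac{P}{4(1+2P)}\sqrt{d\log d}\qquad(d\to\infty).$$

A direct sum of $n/d$ copies has the same $v$ and $\sigma$, and its gap per dimension is at least of order $v\sqrt{\log(1/v)}$. This matches (8). For comparison, [1] finds a capacity of order $\log d$ when all the variances are equal.

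## Appendix A: Proof of Theorem 1

**Proof of Lemma 1.** Let $\mu$ be the law of $X$. For a law $\nu$ on the same finite set, write $Q_\nu=E_\nu[XX^\dagger]$, let $\mathsf H(\nu)$ be its entropy, and put

$$\phi(\nu)=K\,\mathrm{Tr}\,g(v^2Q_\nu)-\mathsf H(\nu).$$

Among finite mixtures $\mu=\sum p_\theta\nu_\theta$, choose one that minimises $\sum p_\theta\phi(\nu_\theta)$. A minimiser exists because the convex hull of the graph of $\phi$ is compact. Let $\Theta$ be the mixture label. Since $g\ge0$, comparison with the trivial mixture gives

$$I(X;\Theta)\le\mathsf H(\mu)+\sum_\theta p_\theta\phi(\nu_\theta)\le K\,\mathrm{Tr}\,g(v^2Q_\mu)\le Kn\,g(v^2P).$$

We obtain (9) by perturbing the minimiser, a device familiar from network information theory [16]. Fix a component $\nu$ of positive weight, with $Q=Q_\nu$. Put

$$f=X^\dagger MX-\mathrm{Tr}\,QM,\qquad V=E_\nu f^2,\qquad D=E_\nu[fXX^\dagger].$$

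For small $t$, the law $\nu$ is the average of the two laws $(1\pm tf)\nu$. By minimality, the second derivative of $\phi((1+tf)\nu)$ at $t=0$ is non-negative. The entropy term contributes $V$ to this derivative.

The matrix $D$ is supported on the range of $Q$. On that range, choose an eigenbasis of $Q$ with eigenvalues $q_a>0$. The divided difference formula for the Hessian of a trace function gives

$$-\frac{d^2}{dt^2}\mathrm{Tr}\,g\big(v^2(Q+tD)\big)\Big|_{t=0}=v^2\sum_{a,b}|D_{ab}|^2\,\frac{\log[q_a(1+v^2q_b)]-\log[q_b(1+v^2q_a)]}{q_a-q_b}.$$

The fraction, read as a limit when $q_a=q_b$, is the reciprocal of the logarithmic mean of the two square brackets. The logarithmic mean is at most the arithmetic mean. Hence

$$V\ge K\sum_{a,b}\frac{|D_{ab}|^2}{w_{ab}},\qquad w_{ab}=\frac{q_a+q_b}{2v^2}+q_aq_b .$$

Also $V=\mathrm{Tr}\,MD$, so Cauchy–Schwarz gives $V^2\le(V/K)\sum w_{ab}|M_{ab}|^2$. The last sum is at most the right side of (9). ∎

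Write $\mathcal N(Q)=\log\det(I+\eta(Q))$.

**Lemma 2.** *Suppose that all $\gamma_k\le v^2$. Let $X$ be finitely valued with $Q=E[XX^\dagger]$, and let it satisfy (9) for some $K>1$. Then*

$$\mathcal N(Q)-E\,\mathcal N(XX^\dagger)\le\frac{\mathcal N(Q)}{K-1}.\tag{16}$$

**Proof.** Put $\delta=\eta(XX^\dagger)-\eta(Q)$ and $\Sigma_s=I+s\,\eta(Q)+(1-s)\,\eta(XX^\dagger)$. Since $E\delta=0$, Taylor's formula writes the left side of (16) as

$$\int_0^1s\,E\,\mathrm{Tr}(\Sigma_s^{-1}\delta\,\Sigma_s^{-1}\delta)\,ds .$$

Let $B=(I+s\,\eta(Q))^{-1/2}$. Then $\Sigma_s^{-1}\le B^2$, so the expectation is at most $V_s=E\|B\delta B\|_2^2$.

Fix $s$, and define

$$L_k=BH_k,\qquad\tilde\eta(T)=\sum_kL_kTL_k^\dagger,\qquad\Gamma(T)_{kl}=\mathrm{Tr}(L_kTL_l^\dagger).$$

For $T\ge0$, the matrix $\Gamma(T)$ is a Gram matrix with trace $\mathrm{Tr}\,\tilde\eta(T)$. Since $B\le I$, (3) gives $\Gamma(I)\le v^2I$.

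Let $F_a$ be an orthonormal basis of the hermitian $m\times m$ matrices, so that $\sum_aF_aTF_a=(\mathrm{Tr}\,T)I$. Put $M_a=\sum_kL_k^\dagger F_aL_k$. Then

$$V_s=\sum_a\mathrm{Var}(X^\dagger M_aX),\qquad\sum_a\mathrm{Tr}(QM_aTM_a)=\mathrm{Tr}\big(\Gamma(T)\Gamma(Q)\big).$$

Summing (9) over $a$ gives

$$KV_s\le\mathrm{Tr}\,\tilde\eta(Q)+\mathrm{Tr}\,\Gamma(Q)^2.$$

The last term can be bounded by $V_s$ itself. The matrix $\Gamma(XX^\dagger)$ is a Gram matrix of the vectors $L_kX$, so it has the same nonzero eigenvalues as $\tilde\eta(XX^\dagger)$. By convexity,

$$\mathrm{Tr}\,\Gamma(Q)^2\le E\,\mathrm{Tr}\,\Gamma(XX^\dagger)^2=E\,\mathrm{Tr}\,\tilde\eta(XX^\dagger)^2=V_s+\mathrm{Tr}\,\tilde\eta(Q)^2.$$

Therefore, with $u$ running over the nonzero eigenvalues of $\eta(Q)$,

$$(K-1)V_s\le\sum_u\Big[\frac{u}{1+su}+\frac{u^2}{(1+su)^2}\Big].$$

Multiply by $s$ and integrate over $[0,1]$. Each $u$ contributes

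$$\log(1+u)+\frac1{1+u}-\frac{\log(1+u)}u\le\log(1+u).$$

Summing over $u$ proves (16). ∎

**Proof of Theorem 1.** It suffices to treat finitely valued inputs. Indeed, conditional expectations of $X$ on finer and finer finite partitions obey the power constraint and converge to $X$, and mutual information is weakly lower semicontinuous.

Take $\Theta$ from Lemma 1, with $(X,\Theta)$ independent of $(A,H,Z)$, and write $Q_\theta=E[XX^\dagger|\theta]$. Then

$$I(X;Y|A)\le I(X;\Theta)+I(X;Y|A,\Theta).\tag{17}$$

Given $\theta$, the maximum entropy inequality gives

$$h(Y|A,\theta)\le E\log\det\pi e\big(I+\eta(Q_\theta)+AQ_\theta A^\dagger\big).$$

Since $H$ is Gaussian, $h(Y|X,A,\theta)=m\log\pi e+E[\mathcal N(XX^\dagger)|\theta]$. Lemma 2 now yields

$$I(X;Y|A)\le KS+E\,R(Q_\Theta)+\frac{E\,\mathcal N(Q_\Theta)}{K-1}.$$

Here $E\,R(Q_\Theta)\le\mathcal G$. Also $E\,\mathcal N(Q_\Theta)\le N$, by concavity and $\mathrm{Tr}\,\eta(Q)\le\sigma^2\mathrm{Tr}\,Q$. The choice $K=1+\sqrt{N/S}$ gives (7). The cases $P=0$ and $H=0$ are trivial. ∎

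## Appendix B: Proof of Theorem 3

We first show that many weak non-Gaussian modes produce almost the Gaussian entropy.

**Lemma 3.** *Assume (11). For every $\epsilon'>0$ there is a constant $c$, depending only on $\epsilon'$ and the law of $\xi$, such that for any finite family of vectors $u_k$,*

$$h\Big(\sum_k\xi_ku_k+Z\Big)\ge\log\det\pi e\Big(I+\sum_ku_ku_k^\dagger\Big)-\sum_k\big(\epsilon'\|u_k\|^2+c\|u_k\|^4\big).$$

**Proof.** Let $J$ have columns $u_k$, and let $Y_t=\sqrt t\,J\xi+Z$. Write $\hat\xi=E[\xi|Y_t]$, and let $\xi^{\rm lin}=(I+tJ^\dagger J)^{-1}\sqrt t\,J^\dagger Y_t$ be the best linear estimate. The I-MMSE relation [17] states that $dh(Y_t)/dt=E\|J(\xi-\hat\xi)\|^2$. The same expression with $\xi^{\rm lin}$ is the derivative of $\log\det(I+tJJ^\dagger)$. Hence

$$\log\det\pi e(I+JJ^\dagger)-h(Y_1)=\int_0^1E\|J(\hat\xi-\xi^{\rm lin})\|^2dt.$$

Substituting $Z=Y_t-\sqrt t\,J\xi$ shows that

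$$r:=E[\xi-\sqrt t\,J^\dagger Z\,|\,Y_t]=(I+tJ^\dagger J)(\hat\xi-\xi^{\rm lin}).$$

The integrand is therefore at most $E\|r\|^2/4t$.

Conditioning also on all $\xi_l$ with $l\ne k$ can only increase the second moment of $r_k$. It reduces the last identity to the case of the single column $u_k$. Thus

$$E|r_k|^2\le(1+s)^2d(s),\qquad s=t\|u_k\|^2,\qquad d(s)=\frac1{1+s}-\mathrm{mmse}(s),$$

where mmse refers to the scalar channel $\sqrt s\,\xi+z$. The entropy deficit is then at most $\sum_k\psi(\|u_k\|^2)$, where

$$\psi(x)=\int_0^x\frac{(1+s)^2d(s)}{4s}\,ds .$$

It is known [18] that $-\mathrm{mmse}'(s)=E[V_s^2+|\tilde V_s|^2]$, where $V_s$ and $\tilde V_s$ are here the posterior variance and pseudo-variance of $\xi$. As $s\to0$, the observation becomes independent of $\xi$ in total variation. By (11), $V_s\to1$ and $\tilde V_s\to0$ in $L^2$, so $d(s)=o(s)$.

Since also $d(s)\le1/(1+s)$, the integrand defining $\psi$ is bounded and tends to zero at the origin. Hence $\psi(x)\le\epsilon'x+cx^2$. ∎

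**Proof of Theorem 3.** Fix $\epsilon,\epsilon',L>0$ and $0<\tau\le1/2$. As before, take $X$ finitely valued. Apply Lemma 1 with $\epsilon$ in place of $v^2$ and with $K=1/\tau$.

Given $\theta$, write $Q=Q_\theta$ and $e_k=\mathrm{Tr}(H_kQH_k^\dagger)$, so that $\sum e_k\le\sigma^2\mathrm{Tr}\,Q$. Split $H=H'+H''$, where $H''$ contains the modes with $\gamma_k>\epsilon$ or $e_k>\tau$. Let $\eta',\eta''$ be the corresponding maps, and let $t_\theta$ be the sum of the $\gamma_k$ in $H''$. Then

$$E\,t_\Theta\le\sum_{\gamma_k>\epsilon}\gamma_k+\frac{\epsilon\sigma^2nP}{\tau}.$$

Given $\theta$, the matrix $H''$ is independent of $X$. Revealing it to the receiver can therefore only increase the last term of (17). The known part becomes $A'=A+H''$. Let $R'$ denote (5) for the pair $(A',\eta')$.

For a mode in $H'$, apply (9) with $M=H_k^\dagger H_k\le\epsilon I$. This gives

$$E[\|H_kX\|^4\,|\,\theta]\le e_k^2+\tau(e_k+e_k^2)\le3\tau e_k .$$

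Repeat the entropy comparison of Appendix A, using Lemma 3 with $u_k=H_kX$ and Lemma 2 for $\eta'$. Since $\log\det(I+\eta'(Q))\le\sigma^2\mathrm{Tr}\,Q$, we obtain

$$I(X;Y|A,H'',\theta)\le R'(Q)+(2\tau+\epsilon'+3c\tau)\,\sigma^2\,\mathrm{Tr}\,Q.\tag{18}$$

It remains to compare $R'$ with $R$. Write $Q=Q_1+Q_2$, where $Q_2$ keeps the eigenvalues above $L$. Its rank is at most $\mathrm{Tr}\,Q/L$. The function $T\mapsto\log\det(I+T)$ is subadditive on non-negative matrices, and $\eta'(Q)\ge\eta'(Q_1)$. Hence

$$R'(Q)\le R'(Q_1)+E\log\det(I+A'Q_2A'^\dagger)\le R'(Q_1)+\frac{\mathrm{Tr}\,Q}{L}\log(1+\rho^2L),$$

where $\rho^2=\sigma^2+\sup_n\|E[A^\dagger A]\|$. Jensen's inequality in $H''$ gives

$$R'(Q_1)\le R(Q_1)+\log\det(I+\eta(Q_1))-\log\det(I+\eta'(Q_1))\le R(Q_1)+\mathrm{Tr}\,\eta''(Q_1).$$

Moreover, $\mathrm{Tr}\,\eta''(Q_1)\le Lt_\theta$.

The matrices $Q_1$ obey the average power constraint in (6). Averaging over $\theta$ and using (17) and (18),

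$$\frac{\mathcal C-\mathcal G}{n}\le\frac{g(\epsilon P)+L\epsilon\sigma^2P}{\tau}+(2\tau+\epsilon'+3c\tau)\sigma^2P+\frac{P\log(1+\rho^2L)}L+\frac Ln\sum_{\gamma_k>\epsilon}\gamma_k .$$

Let $n\to\infty$, then $\epsilon\to0$, then $\tau\to0$, and finally $\epsilon'\to0$ and $L\to\infty$. ∎

## Appendix C: Necessity in Theorem 2

Assume (c). Take $A=0$ and $X\sim CN(0,PI)$, so that $I(X;Y)=o(n)$. We treat the strong modes and the remaining modes separately.

**Strong modes.** Put $a=P/(1+2P\sigma^2)$. Fix $M$ such that $\log(1+P\gamma)\le a\gamma/4$ for all $\gamma>M$. Let $H''$ contain the modes with $\gamma_k>M$, let $t$ be the sum of these $\gamma_k$, and let $H'$ contain the rest. The chain rule gives

$$I(X;Y)\ge I(X;Y|H'')-I(H'';Y|X).$$

By Hadamard's and Jensen's inequalities,

$$I(H'';Y|X)\le\sum_{\gamma_k>M}\log(1+P\gamma_k)\le at/4.$$

Wick's formula gives

$$E\,\mathrm{Tr}(H''H''^\dagger)^2=\mathrm{Tr}\,(E[H''H''^\dagger])^2+\mathrm{Tr}\,(E[H''^\dagger H''])^2\le2\sigma^2t .$$

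Apply (5) with known part $H''$, and use $\log(1+x)\ge x-x^2/2$:

$$I(X;Y|H'')\ge E\log\det(I+aH''H''^\dagger)\ge at-a^2\sigma^2t\ge at/2.$$

Thus $I(X;Y)\ge at/4$, and $t=o(n)$.

**Remaining modes.** Let $J(x)$ have columns $H_kx$, so that $\eta(xx^\dagger)=JJ^\dagger$ and $\|J(x)\|_2\le\sigma\|x\|$. For $\Sigma_0\ge I$ we have $\|(\Sigma_0+JJ^\dagger)^{-1}J\|_2\le\sqrt n$. Hence $\log\det(\Sigma_0+J(x)J(x)^\dagger)$ is $2\sigma\sqrt n$-Lipschitz in $x$. By (15), $\mathcal B(x,x')$ is $3\sigma\sqrt n$-Lipschitz in $x'$.

For $0<s\le1$, (14) and Gaussian concentration give

$$I(X;Y)\ge-E_X\log E_{X'}e^{-s\mathcal B}\ge s\,E\mathcal B-\tfrac94s^2P\sigma^2n .$$

Since $s$ is arbitrary, $E\mathcal B=o(n)$.

Let $\mathcal B'$ be (15) computed from $H'$ alone. Removing $H''$ lowers the first determinant in (15), and lowers $\log\det\Sigma_x$ by at most $\mathrm{Tr}\,\eta''(xx^\dagger)$. So $E\mathcal B'\le E\mathcal B+Pt=o(n)$.

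From now on $\Sigma_x,U,\Delta$ and $J$ refer to $H'$. Since $\|\Delta\|\le1$,

$$\|\Sigma_X-\Sigma_{X'}\|_2^2=\mathrm{Tr}(\Delta U\Delta U)\le\mathrm{Tr}(\Delta^2U^2)\le\big(2\mathcal B'\,\mathrm{Tr}\,U^4\big)^{1/2}.\tag{19}$$

By Wick's formula, the expectation of the left side is $2P^2\sum_{\gamma_k\le M}\gamma_k^2$.

The noncommutative Khintchine inequality [19] states that, for a centred Gaussian matrix $J$,

$$E\,\mathrm{Tr}(JJ^\dagger)^4\le c_0\big[\mathrm{Tr}\,(E[JJ^\dagger])^4+\mathrm{Tr}\,(E[J^\dagger J])^4\big],$$

with an absolute constant $c_0$. For $J=J(X)$ we have $E[JJ^\dagger]\le P\sigma^2I$ and $E[J^\dagger J]=P\,\mathrm{diag}(\gamma_k)$. Also $\sum_{\gamma_k\le M}\gamma_k^4\le M^3\sigma^2n$. Hence $E\,\mathrm{Tr}\,U^4=O(n)$.

Taking expectations in (19) and using Cauchy–Schwarz gives $\sum_{\gamma_k\le M}\gamma_k^2=o(n)$. Therefore

$$\sum_{\gamma_k>\epsilon}\gamma_k\le t+\epsilon^{-1}\sum_{\gamma_k\le M}\gamma_k^2=o(n),$$

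which is (10). ∎

## Appendix D: Proof of Theorem 4

Theorem 3 applies, so we may replace $\mathcal C$ by $\mathcal G$. A bar denotes the average of the components of a vector. Let

$$\varphi(p)=\log\Big(1+\frac{\alpha^2p}{1+\beta^2p}\Big).$$

This function is increasing and concave. Equal powers give $\mathcal G\ge n\varphi(P)$.

**Sufficiency.** Given $u\in[0,1]^n$, put each $i$ in $U$ independently with probability $u_i$. Averaging (13) over $U$, and using $\max b_{ii}\to0$, gives

$$u^Tbu\ge n(\beta^2\bar u^2-\epsilon_n),\tag{20}$$

where $\epsilon_n\to0$ does not depend on $u$.

In (12), set to zero every $q_i$ that exceeds $L$. The other terms do not decrease, so the loss is at most $n\bar q\,\log(1+\alpha^2L)/L$.

For the truncated vector, put $y_i=1+(bq)_i$ and $w_i=q_i/y_i\le L$. The next step is closely related to the maximum diversity theorem of Leinster and Meckes [20]. Use $2/(y_iy_j)\le y_i^{-2}+y_j^{-2}$, the symmetry of $b$, and then Cauchy–Schwarz:

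$$w^Tbw\le\sum_i\frac{q_i(y_i-1)}{y_i^2}=\sum_iw_i-\sum_{q_i>0}\frac{w_i^2}{q_i}\le n\Big(\bar w-\frac{\bar w^2}{\bar q}\Big).$$

Together with (20) for $u=w/L$, this gives $(\beta^2+1/\bar q)\,\bar w^2\le\bar w+L^2\epsilon_n$. Hence

$$\bar w\le\frac{\bar q}{1+\beta^2\bar q}+\frac{L\sqrt{\epsilon_n}}{\beta}.$$

By concavity, $R(q)\le n\log(1+\alpha^2\bar w)$. Restoring the truncation loss and averaging over the time sharing,

$$\frac{\mathcal G}n\le\varphi(P)+\frac{\alpha^2L\sqrt{\epsilon_n}}\beta+\frac{P\log(1+\alpha^2L)}L .$$

Let $n\to\infty$ and then $L\to\infty$. This proves (1).

**Necessity.** Suppose that, for some $\epsilon>0$ and infinitely many $n$, there is a set $U$ with

$$\sum_{i,j\in U}b_{ij}\le\frac{\beta^2|U|^2}n-\epsilon n.$$

Then $u=|U|/n\ge u_0:=\sqrt\epsilon/\beta$. Put power $P/u$ on each input in $U$, and none elsewhere. The average of $1+(bq)_i$ over $U$ is at most $1+(\beta^2-\epsilon)P$.

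Each term of (12) is convex and decreasing in its noise level, and $u\log(1+x/u)$ increases with $u$. Therefore

$$\frac{\mathcal G}n\ge u_0\log\Big(1+\frac{\alpha^2P/u_0}{1+(\beta^2-\epsilon)P}\Big)=\frac{\alpha^2P}{1+(\beta^2-\epsilon)P}+O(\alpha^4).$$

The right side does not depend on $n$, and it exceeds $\varphi(P)$ for small $\alpha$. So (1) fails. ∎
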